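# Bandits Along the Semi-Adversarial Spectrum: Minimax Regret at Every Horizon and the Price of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-armed bandits in which an adaptive adversary picks each round's loss distribution from an unknown convex set. All but $N_0$ of the arms are always worse, by at least $\Delta$ in expectation, than the best arm of the round. This is the semi-adversarial model that Bilodeau, Negrea and Roy introduced for full information. We determine its minimax regret under bandit feedback, up to universal constants and at every horizon $T$. For $N_0\ge2$, the minimax expected regret is of the order of the smaller of $T$ and
$$\sqrt{N_0T\log N_0}+\frac N\Delta\log(1+q)\log(N_0+q),\qquad q=\Delta\sqrt{\frac{T}{N\log N_0}}.$$
We also determine the minimax pseudo-regret, and show that one algorithm attains it at all horizons without knowing $N_0$ or $\Delta$. For expected regret, adaptation over $N_0\ge2$ is free at long horizons, but adaptation at all horizons costs a factor of exact order $\log N/\log\log N$. The upper bounds use a log-barrier method that periodically locks in part of its lead over each arm. The lower bounds use an adversary who improves several arms and withdraws each improvement once the player investigates it.

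## 1 Introduction

Guarantees for sequential decisions are usually proved for independent and identically distributed (i.i.d.) data or for arbitrary data. The first assumption is hard to trust, and the second ignores any regularity the data have. Bilodeau, Negrea and Roy [5] proposed a spectrum of models in between. The conditional distribution of the next observation may vary freely inside an unknown convex set. The set is summarized by the number $N_0$ of actions that can be optimal and by the gap $\Delta$ of the other actions. When all losses are observed, they proved that the minimax rate is $\sqrt{T\log N_0}+\Delta^{-1}\log N$, and that one algorithm attains it for all large $T$.

Their work raises two questions. The spectrum is meant to apply to sequential decisions in general, so one would like to know its minimax rates when the player sees only the consequences of their own choices. They also ask whether adaptivity can hold uniformly in the horizon, rather than eventually.

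We answer both questions for multi-armed bandits. The full-information argument does not carry over. There, an ineffective action falls steadily behind, and the player observes this at no cost. A bandit player must pay to check that a discarded arm has not recovered. Moreover, an ineffective arm can outperform the current leader for a long time, since the arm that beats it changes from round to round. This also rules out the self-bounding technique [19], the standard route to gap-dependent bounds for adversarial bandit algorithms.

**Contributions.** First, we give matching upper and lower bounds on the minimax expected regret and pseudo-regret, at every level of the spectrum and every horizon. We know of no published bandit bound that improves on the unconstrained rate when $2\le N_0<N$. At the endpoint $N_0=N$, our result shows that the minimax expected regret against adaptive adversaries has order $T\wedge\sqrt{NT\log N}$. This closes the factor of $\sqrt{\log N}$ left by the bounds of Audibert and Bubeck [2].

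Second, we determine when these rates can be reached without knowing the level. For pseudo-regret this is always possible. For expected regret, the criterion of [5], eventual adaptivity over $N_0\ge2$ is possible and uniform adaptivity is not, and we find the exact order of the loss. One efficient algorithm with one parameter gives all of our upper bounds.

**Organization.** Sections 2 and 3 define the problem, and Section 4 states the main results. Section 5 records the consequences of convexity that we use. Section 6 gives the lower bounds. Section 7 presents the algorithm, which is analysed in Section 8. Section 9 proves the results on adaptivity, and Section 10 reviews related work. Appendix A contains the constructions behind the lower bounds.

## 2 Notation and problem setup

There are $N\ge2$ arms and $T\ge1$ rounds, and the player knows both numbers. On round $t$, the environment draws a loss vector $\ell_t\in[0,1]^N$ from a distribution that may depend on all earlier losses and actions. We call its rule for doing so a *mechanism*. The player draws an arm $A_t$, independently of $\ell_t$ given the past, and observes only $\ell_t(A_t)$.

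Write $L(i)=\sum_{t\le T}\ell_t(i)$. The *regret* and the *pseudo-regret* are
$$R_T=\sum_{t=1}^T\ell_t(A_t)-\min_iL(i),\qquad \bar R_T=\max_i\mathbb E\Big[\sum_{t=1}^T\ell_t(A_t)-L(i)\Big].$$
They satisfy $\bar R_T\le\mathbb ER_T\le T$.

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. In particular, they do not require $T$ to be large. We write $a\wedge b=\min\{a,b\}$ and $\|Z\|_2=(\mathbb EZ^2)^{1/2}$.

## 3 The semi-adversarial spectrum

Let $\mathcal D$ be a nonempty convex set of distributions on $[0,1]^N$. A mechanism *obeys* $\mathcal D$ if the conditional law of $\ell_t$ given the past always lies in $\mathcal D$. Following [5], the gap of arm $i$ is
$$\Delta_i(\mathcal D)=\inf_{\mu\in\mathcal D}\max_{i'}\mathbb E_\mu[\ell(i)-\ell(i')].$$
Given $\Delta\in(0,1]$, the *effective* arms are those in $\mathcal I=\{i:\Delta_i(\mathcal D)<\Delta\}$. Let $\mathcal P(N_0,\Delta)$ be the class of mechanisms that obey some convex $\mathcal D$ with $|\mathcal I|\le N_0$.

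In [5], exactly $N_0$ arms have gap zero and the others have gap at least $\Delta$. That class is contained in ours and contains the mechanisms used in our lower bounds, so the results hold under either convention.

**Example 1 (One effective arm).** If $N_0=1$, a fixed arm is better than every other arm by $\Delta$ in conditional expectation on every round. This includes i.i.d. losses with a unique best arm.

**Example 2 (Adversarial).** If $N_0=N$, every mechanism is allowed.

**Example 3 (An arm hidden in a crowd).** Let $\Delta\le1/4$. Arm $1$ has mean $1/2$, one unknown arm has mean $1/2+u$, and all other arms have mean $1/2+u+\Delta$. The adversary picks $u\in[-1/4,1/4]$ on each round. Here $N_0=2$. While $u$ is positive, the last $N-1$ arms are expensive to sample. When $u$ turns negative they all catch up together, and the player has little evidence about which one matters.

## 4 Adaptive optimality under bandit feedback

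### 4.1 Eventual and uniform adaptivity

Define the minimax values
$$\mathfrak R(N_0,\Delta)=\inf_{\text{policies}}\ \sup_{\mathcal P(N_0,\Delta)}\mathbb ER_T,\qquad \bar{\mathfrak R}(N_0,\Delta)=\inf_{\text{policies}}\ \sup_{\mathcal P(N_0,\Delta)}\bar R_T .$$
These policies may depend on $(N_0,\Delta)$. An *algorithm* assigns a policy to each $(N,T)$.

As in [5], an algorithm is *adaptively minimax optimal* if its worst-case regret is within a universal constant of the minimax value once $T$ exceeds a threshold depending on $(N,N_0,\Delta)$. It is *uniformly adaptive* if no threshold is needed. For expected regret, we measure the price of uniform adaptivity by
$$\operatorname{Price}(N)=\inf_{\text{algorithms}}\ \sup_{T\ge1,\ 2\le N_0\le N,\ \Delta\le1/32}\ \frac{\sup_{\mathcal P(N_0,\Delta)}\mathbb ER_T}{\mathfrak R(N_0,\Delta)}.$$

### 4.2 Minimax rates

The contribution of the ineffective arms is described by
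$$\begin{aligned}
G_1&=\frac N\Delta\log(1+q_1),& q_1&=\Delta\sqrt{T/N},\\
G_K&=\frac N\Delta\log(1+q_K)\log(K+q_K),& q_K&=\Delta\sqrt{T/(N\log K)}\qquad(K\ge2).
\end{aligned}$$
The function $\log(1+q)$ is concave, and both it and its square are at most $q$. Hence
$$1\lesssim G_1\lesssim G_K\lesssim\sqrt{NT\log(eK)}.\tag{1}$$

**Theorem 1 (Main result).** *For all $N\ge2$, $1\le N_0\le N$, $0<\Delta\le1/32$ and $T\ge1$,*
$$\mathfrak R(N_0,\Delta)\asymp T\wedge\Big(\sqrt{N_0T\log N_0}+G_{N_0}\Big),\qquad
\bar{\mathfrak R}(N_0,\Delta)\asymp T\wedge\Big(\sqrt{(N_0-1)T}+G_1\Big).$$

The lower bounds follow from Theorem 3. The upper bounds follow from Theorem 4, which concerns an algorithm $\mathrm{Ratchet}(K)$ with a parameter $K\in\{1,\dots,N\}$.

**Theorem 2 (Adaptivity).** *Let $0<\Delta\le1/32$.*

1. *For pseudo-regret, $\mathrm{Ratchet}(1)$ is uniformly adaptive over all $N_0\ge1$.*
2. *For expected regret, $\mathrm{Ratchet}(N)$ is adaptively minimax optimal over $N_0\ge2$. The threshold $T\ge N^{1.1}/\Delta^2$ suffices.*
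3. *For $N\ge3$, $\operatorname{Price}(N)\asymp\log N/\log\log N$, and $\mathrm{Ratchet}(N)$ attains this order.*
4. *Fix $N$ and $\Delta$. If an algorithm has expected regret $O(\sqrt T)$ on $\mathcal P(2,\Delta)$, then for all large $T$ it has $\mathbb ER_T\gtrsim(N/\Delta)\log^2T$ under an i.i.d. mechanism in $\mathcal P(1,\Delta)$. For large $T$, $\mathrm{Ratchet}(N)$ matches this bound on all of $\mathcal P(1,\Delta)$.*

### 4.3 Discussion

For $N_0\ge2$, the minimax expected regret passes through up to three phases. While $q_{N_0}\le1$, it has order $T\wedge\sqrt{NT\log N_0}$. Every arm must be explored, but only the effective arms enter the logarithm. Next it grows polylogarithmically in $T$. Finally the term $\sqrt{N_0T\log N_0}$ dominates.

Part 4 of Theorem 2 explains why $N_0=1$ is excluded from the definition of the price. The minimax value there is eventually of order $(N/\Delta)\log T$, so including it would make the price infinite. This obstruction is due to Auer and Chiang [4]. The obstruction in part 3 is different: it arises at moderate horizons and grows with the number of arms.

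Our algorithm needs the horizon, unlike those of [5]. The bounds depend on one gap rather than on the gap of each arm, and we have not optimized the constants.

## 5 Domination of ineffective arms

Convexity enters only through the next lemma, a variant of the minimax argument in [5, Theorem 2].

**Lemma 1.** *Let a mechanism obey a convex set $\mathcal D$. For every $i\notin\mathcal I$ there is a probability vector $v_i$ on $\mathcal I$ such that*
$$\mathbb E_\mu[\ell(i)-\langle v_i,\ell\rangle]\ge\Delta\quad\text{for all }\mu\in\mathcal D.$$
*Moreover, $\mathbb E[\min_{i\in\mathcal I}L(i)-\min_iL(i)]\lesssim G_1$.*

*Proof.* An arm with the smallest mean under some $\mu\in\mathcal D$ has gap zero, so it lies in $\mathcal I$. Therefore $\inf_\mu\max_v\mathbb E_\mu[\ell(i)-\langle v,\ell\rangle]\ge\Delta$, where $v$ ranges over the simplex on $\mathcal I$. The objective is affine in each argument and continuous in $v$, and the simplex is compact. The minimax theorem [7, Theorem 7.1] lets us exchange the two operations. The supremum over $v$ is then attained, by upper semicontinuity.

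The increments of $\langle v_i,L\rangle-L(i)$ lie in $[-1,1]$ and have conditional mean at most $-\Delta$. For $\lambda>0$, Hoeffding's lemma gives
$$\mathbb Ee^{\lambda(\langle v_i,L\rangle-L(i))}\le e^{T(\lambda^2/2-\lambda\Delta)}.$$
The difference $\min_{\mathcal I}L-\min L$ is at most the maximum of zero and these at most $N-1$ variables. By Jensen's inequality, its expectation is at most $\lambda^{-1}\log N+T(\lambda/2-\Delta)_+$. Take $\lambda=2\Delta$ if $q_1\ge1$, and $\lambda=\sqrt{(\log N)/T}$ otherwise. ∎

## 6 Minimax lower bounds

We state the lower bounds as a trade-off, since Theorem 2 needs them in that form. Let $2\le n\le N$, $1\le K\le n$ and $0<g\le1/32$. Let $\mathcal Q(n,K,g)$ be the class of mechanisms for which there are a set $I\subseteq\{1,\dots,n\}$ with $|I|\le K$ and an arm $i_0\in I$ such that, on every round:

- arm $i_0$ has conditional mean at most $1/2$;
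- every arm in $\{1,\dots,n\}\setminus I$ has conditional mean at least $g$ above that of $i_0$;
- every arm beyond $n$ has loss $1$.

These constraints are convex. Hence $\mathcal Q(N,K,g)\subseteq\mathcal P(N_0,\Delta)$ when $K\le N_0$ and $g\ge\Delta$. Also $\mathcal Q(N_0,K,g)\subseteq\mathcal P(N_0,\Delta)$ for every $g$ when $\Delta\le1/2$.

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. The i.i.d. mechanism $P_0\in\mathcal Q(n,1,g)$ is given by
$$\ell_t(1)=\mathbf 1\{U_t\le1/2\},\qquad \ell_t(i)=\mathbf 1\{U_t\le1/2+g\}\quad(2\le i\le n).$$

**Theorem 3.** *There is a universal constant $C_1\ge2$ such that the following hold whenever $B\ge1$ and $z=gT/B\ge C_1$.*

1. *If a policy has $\bar R_T\le B$ on $\mathcal Q(n,1,g)$, then $B\gtrsim(n/g)\log z$.*
2. *If $K\ge2$ and a policy has $\mathbb ER_T\le B$ on $\mathcal Q(n,K,g)$, then*
$$B\ge\mathbb E_{P_0}R_T\gtrsim\frac ng\,\log z\,\log(Kz).$$

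The proof is in Appendix A. Part 1 is a standard two-point argument. In part 2, the factor $\log z$ counts disjoint time windows in which an arm could recover. The factor $\log(Kz)$ is the level of confidence the player needs in each window.

The dependence on $K$ uses the adaptivity of the adversary. It improves a sparse random set of arms and withdraws each improvement after a fixed number of pulls. Discovering some of these arms earns the player almost nothing, while missing one is costly.

*Proof of the lower bounds in Theorem 1.* Every policy has pseudo-regret at least $1/2$ on some instance where one arm always has loss $0$ and the others have loss $1$. It therefore suffices to bound $B$, the maximum of $1$ and the policy's worst-case regret. For expected regret with $N_0\ge2$, put $K=N_0$ and use part 2 of Theorem 3. In the other cases, put $K=1$ and use part 1.

Let $g_0=C_1B/T$. If $g_0>1/32$, then $B\gtrsim T$, so assume $g_0\le1/32$. When $N_0\ge2$, the choice $(n,g)=(N_0,g_0)$ gives $B^2\gtrsim N_0T\log(eK)$. This is the first term of the rate.

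For the second term, take $n=N$ and $g=\max\{\Delta,g_0\}$. There are three cases.

- If $g=g_0$, then $B^2\gtrsim NT\log(eK)$, so $B\gtrsim G_K$ by (1).
- If $g=\Delta$ and $z<q_K$, then $B>\Delta T/q_K\gtrsim\sqrt{NT\log(eK)}$, and (1) applies again.
- If $g=\Delta$ and $z\ge q_K$, then Theorem 3 gives $B\gtrsim G_K$ directly. ∎

## 7 Attaining the rates without oracle knowledge

### 7.1 Slack, levels and leases

Each arm has a *slack* $X$ and a *weight* $w$, and is played with probability $w/X$. The slack grows as the arm falls behind the player. With constant weights this is mirror descent with the log-barrier. We make two changes.

First, when the slack of an arm passes a threshold, we remove about half of it and double the threshold. We say that the arm moves up one *level*. The slack always stays positive, so the removed amount is an estimated lead that the arm cannot win back. This lead absorbs later estimation error.

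Second, a weight is granted for a limited time, called a *lease*. An ineffective arm should finish a level of size $s$ within about $s/\Delta$ rounds. An arm that overstays receives a longer lease with a larger weight. Each lease carries a charge. If the charges become too large, the algorithm restarts with a doubled guess of its own regret.

### 7.2 The algorithm

$\mathrm{Ratchet}(K)$ runs in *stages* with scales $\rho=2,4,8,\dots$, each started from scratch. If $\rho>T$, it plays arm $1$ for all remaining rounds. Otherwise, for $j\ge0$, set
$$s_j=2^j\rho,\qquad
\iota_j=\begin{cases}1,&K=1,\\ 1+j+\log\big(K\wedge(1+\rho/\sqrt T)\big),&K\ge2,\end{cases}\qquad
b(h)=\sum_{j\ge0}\iota_j\Big(h\wedge\frac T{s_j}\Big).$$
Let $h$ be the largest number in $[1,T]$ with $Nb(h)\le\gamma\rho$, and skip the stage if there is none. Here $\gamma\in(0,1]$ is a universal constant, fixed in the proof of Lemma 5.

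For $j,k\ge0$, lease $(j,k)$ has level $j$ and parameters
$$\tau=2^k(hs_j\wedge T),\qquad \theta=\frac{2^{-k/4}+(\tau/T)^{1/4}}{150},\qquad w=\frac{100\,\iota_j(1+\tau/s_j)}{\theta}.$$
Each arm $i$ holds a lease, an unnormalized slack $Y(i)$ and a clock. When the arm *opens* lease $(j,k)$, this lease replaces its previous one, $Y(i)$ increases by $\theta s_j$, and the *charge* $w/\theta$ is added to the stage's *bill*.

At the start of a stage, the slacks, the clocks and the bill are zero, and every arm opens lease $(0,0)$. The stage repeats the following steps while the bill is at most $\rho/100$ and rounds remain. Here $w(i)$ is the weight of the current lease of arm $i$.

1. **Normalize.** Put $\kappa_t=\max\{1,\sum_iw(i)/Y(i)\}$ and $X_t(i)=\kappa_tY(i)-\nu_t$. The number $\nu_t\ge0$ is chosen so that $p_t(i)=w(i)/X_t(i)$ is a positive probability vector.
2. **Play.** Draw $A_t\sim p_t$. For every arm, add $1-p_t(i)$ to its clock and set
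$$Y(i)\leftarrow X_t(i)+\hat\ell_t(i)+f_t(i),\qquad \hat\ell_t(i)=\frac{\ell_t(i)\mathbf 1\{A_t=i\}}{p_t(i)},\qquad f_t(i)=\frac{4(1-p_t(i))}{w(i)}.$$
3. **Review.** Consider each arm $i$, with its lease $(j,k)$. If $Y(i)\ge4s_j$, subtract $2s_j$ from $Y(i)$, reset the clock to zero, and open lease $(j+1,0)$. Otherwise, if the clock exceeds $\tau$, open lease $(j,k+1)$. We call the latter a *renewal*.

A round takes $O(N)$ operations, together with the solution of one monotone scalar equation for $\nu_t$.

### 7.3 Performance of Ratchet

**Theorem 4.** *Let $0<\Delta\le1$. Under every mechanism in $\mathcal P(N_0,\Delta)$:*

1. *$\mathrm{Ratchet}(1)$ satisfies $\bar R_T\lesssim\sqrt{(N_0-1)T}+G_1$;*
2. *for every $K\ge N_0$, $\mathrm{Ratchet}(K)$ satisfies $\mathbb ER_T\lesssim\sqrt{N_0T\log N_0}+G_K$.*

Taking $K=N_0$ in part 2 completes the upper bounds of Theorem 1.

## 8 Proofs of upper bounds

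Lemmas 2–5 concern one stage with $\rho\le T$, conditionally on everything before it. We number its rounds $1,\dots,n$, so that $n\le T$ is a stopping time. Lemmas 2–4 are needed only when $n\ge1$.

Write $S_t(i)=s_j$ if arm $i$ is at level $j$ during round $t$. This is determined before the round. Define the estimated lead and the estimation error by
$$C_t(i)=\sum_{u\le t}\big(\hat\ell_u(i)-\nu_u\big),\qquad M_t(i)=\sum_{u\le t}\big(\hat\ell_u(i)-\ell_u(i)\big).$$
The process $M(i)$ is a martingale. Its increment in round $t$ has absolute value at most $1/p_t(i)$ and conditional variance at most $(1-p_t(i))/p_t(i)$. No level exceeds $T$, so all variables below are bounded and optional stopping applies.

We begin with deterministic properties of the state.

**Lemma 2.** *Suppose arm $i$ is at level $j$ during round $t\le n$. Then:*

1. *$X_t(i)+\hat\ell_t(i)+f_t(i)\le5s_j$, and $1/p_u(i)\le s_j/(100\iota_j)$ for all $u\le t$;*
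2. *$\sum_{u\le t}(1-p_u(i))/p_u(i)\le s_j^2/(50\iota_j)$;*
3. *$1.7s_j-2\rho\le C_t(i)\le7s_j$, and $C_t(i)\ge s_{j+1}$ if the arm moves up at the end of round $t$.*

*Proof.* A lease is renewed only if its $\tau$ is below $T$. So every opened lease has $\tau\le2T$, $\theta\le0.02$ and $w\ge5000\iota_j$. Summing two geometric series shows that the values of $\theta$ used by one arm within one level total at most $0.1$.

In step 1, an arm that kept its lease has $w(i)/Y(i)\le p_{t-1}(i)$. An arm that has just opened a lease has $w(i)/Y(i)\le w/(\theta\rho)$, which is its charge divided by $\rho$. The bill is at most $\rho/100$ whenever a round is played, so
$$\sum_{t\le n}(\kappa_t-1)\le0.01.\tag{2}$$

We claim that $Y(i)\le4.02S_t(i)$ at the start of each round $t$. Given this, (2) yields $X_t(i)\le4.1S_t(i)$. Since $\hat\ell_t(i)\le X_t(i)/w(i)$, step 2 leaves $Y(i)\le5S_t(i)$. Step 3 then restores the claim, which therefore holds by induction. Since $\iota_{j+1}\le2\iota_j$, the ratio $s_j/\iota_j$ is nondecreasing in $j$. Part 1 follows.

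During one lease the clock advances by at most $\tau+1\le2\tau$, and $2\tau/w\le\theta s_j/(50\iota_j)$. Summing over the leases of a level gives
$$\sum_{u\text{ in level }j}\frac{1-p_u(i)}{w(i)}\le\frac{s_j}{500\iota_j}.\tag{3}$$
Because $1/p_u(i)\le4.1s_j/w(i)$, level $j$ contributes at most $s_j^2/(100\iota_j)$ to the sum in part 2. These bounds at least double from one level to the next, which proves part 2.

After step 2 of round $t$,
$$Y(i)=C_t(i)-2(s_j-\rho)+E,$$
where $E\ge0$ collects three kinds of additions. Openings contribute at most $0.2s_j$. Multiplications by $\kappa_u$ contribute at most $0.05s_j$, by (2). The terms $f_u(i)$ contribute at most $0.02s_j$, by (3). Thus $E\le0.3s_j$. Part 3 follows because $0<Y(i)\le5s_j$, with $Y(i)\ge4s_j$ when the arm moves up. ∎

The next lemma holds for arbitrary losses. It shows that the regret of a stage is of order $\rho$ unless an estimation error exceeds the size of the arm's level.

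**Lemma 3.** *There is a random variable $D$ with $\mathbb ED\le0$ such that, for all arms $i$ simultaneously,*
$$\sum_{t\le n}\big(\ell_t(A_t)-\ell_t(i)\big)\le2\rho+D+M_n(i)-S_n(i).$$
*In particular, for each fixed $i$, the left side has expectation at most $\rho$.*

*Proof.* Using the weights in force during round $t$, define
$$\Phi_t(x)=\sum_iw(i)\log\frac{5S_t(i)}{x(i)},\qquad x\in(0,\infty)^N.$$
This function is convex and decreasing, and $\nabla\Phi_t(X_t)=-p_t$. Below, a scalar subtracted from a vector is subtracted from each coordinate. Put
$$e_t=\hat\ell_t-\ell_t(A_t),\qquad D_t=\Phi_t(X_t+e_t+f_t)-\Phi_t(X_t).$$

We have $\langle p_t,e_t\rangle=0$ and $e_t(i)\ge-1\ge-X_t(i)/2$. The inequality $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$ gives
$$D_t\le\sum_i\Big(-p_t(i)f_t(i)+\frac{2p_t(i)^2\big(e_t(i)^2+f_t(i)^2\big)}{w(i)}\Big).$$
With $p=p_t(i)$, the conditional mean of $e_t(i)^2$ is at most $p(1/p-1)^2+(1-p)=(1-p)/p$. So the term containing $e_t(i)^2$ has conditional mean at most $pf_t(i)/2$. The term containing $f_t(i)^2$ is also at most $pf_t(i)/2$, because $w(i)\ge4$. Hence $D=\sum_{t\le n}D_t$ satisfies $\mathbb ED\le0$.

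Now let $t<n$, and let $Y$ be the vector of slacks after step 3 of round $t$. By convexity and then monotonicity,
$$\Phi_{t+1}(X_{t+1})-\nu_{t+1}+\ell_t(A_t)\le\Phi_{t+1}\big(\kappa_{t+1}Y-\ell_t(A_t)\big)\le\Phi_{t+1}\big(Y-\ell_t(A_t)\big).$$
Compare the last expression with $\Phi_t(X_t+e_t+f_t)$ term by term. The terms agree for an arm that kept its lease. For an arm that opened a lease, the old term is nonnegative by Lemma 2(1). Its slack was at least $1$ just before the opening, so the new term is at most $w\log(5/\theta)\le w/\theta$. Therefore
$$\Phi_{t+1}(X_{t+1})\le\Phi_t(X_t)+D_t+\nu_{t+1}-\ell_t(A_t)+(\text{charges of round }t).$$
In the same way, $\Phi_1(X_1)\le\nu_1+(\text{initial charges})$. Also $\Phi_n(X_n)+D_n\ge0$ by Lemma 2(1). Summing, and using $\ell_n(A_n)\le1$, we obtain
$$\sum_{t\le n}\big(\ell_t(A_t)-\nu_t\big)\le1+\rho/100+D.$$
The regret against $i$ equals the left side minus $C_n(i)$ plus $M_n(i)$. Apply Lemma 2(3) and $S_n(i)\ge\rho\ge2$. ∎

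It remains to show that a stage with large $\rho$ rarely exhausts its bill. The key point is that ineffective arms move up quickly. An arm that dominates $i$ may be far behind and poorly estimated. However, the lead already locked in against that arm outweighs its estimation error.

**Lemma 4.** *Let $i\notin\mathcal I$ and $s_j\ge1/\Delta$. Let $\sigma$ be the number of rounds of the stage that arm $i$ spends at levels at most $j$. Then $\|\sigma\|_2\le20s_j/\Delta$.*

*Proof.* Levels are predictable and nondecreasing, so $\sigma$ is a stopping time. Let $v=v_i$ be given by Lemma 1, and put $\bar S=\langle v,S_\sigma\rangle$. The terms $\nu_t$ cancel in $C_\sigma(i)-\langle v,C_\sigma\rangle$, so
$$C_\sigma(i)-\langle v,C_\sigma\rangle\ge\Delta\sigma+W_\sigma+M_\sigma(i)-\langle v,M_\sigma\rangle.$$
Here $W$ is the martingale part of $\sum_t(\ell_t(i)-\langle v,\ell_t\rangle)$. By Lemma 2(3), the left side is at most $9s_j-1.7\bar S$. Hence
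$$\Delta\sigma+1.7\bar S\le9s_j+|W_\sigma|+|M_\sigma(i)|+|\langle v,M_\sigma\rangle|.\tag{4}$$

We have $\|W_\sigma\|_2\le(\mathbb E\sigma)^{1/2}\le\|\sigma\|_2^{1/2}$. Lemma 2(2) gives $\|M_\sigma(i)\|_2\le s_j/7$. By Minkowski's inequality and Lemma 2(2), the predictable quadratic variation of $\langle v,M\rangle$ at time $\sigma$ is at most $\bar S^2/50$. Thus $\|\langle v,M_\sigma\rangle\|_2\le\|\bar S\|_2/7$.

The norm of the left side of (4) is at least
$$\max\{\Delta\|\sigma\|_2,\ 1.7\|\bar S\|_2\}\ge0.9\Delta\|\sigma\|_2+0.17\|\bar S\|_2.$$
Since $0.17>1/7$, the terms in $\bar S$ can be dropped. This leaves
$$0.9\Delta\|\sigma\|_2\le9.2s_j+\|\sigma\|_2^{1/2}\le9.2s_j+0.4\Delta\|\sigma\|_2+\frac1{1.6\Delta}.$$
Rearrange and use $1/\Delta\le s_j$. ∎

Set $\rho_*=C(\sqrt{(N_0-1)T}+G_1)$ if $K=1$, and $\rho_*=C(\sqrt{N_0T\log N_0}+G_K)$ if $K\ge2$.

**Lemma 5.** *For suitable universal constants $\gamma$ and $C$, a stage with $\rho_*\le\rho\le T$ is not skipped, and its bill exceeds $\rho/100$ with probability at most $1/4$.*

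*Proof.* We first show that, for any fixed $\gamma$, taking $C$ large ensures
$$Nb(1/\Delta)\le\gamma\rho,\qquad (N_0-1)\iota_0T/\rho\le\gamma\rho.\tag{5}$$
Put $q=q_K$ and $y=\Delta T/\rho$. Since $\rho\ge G_K$, we have $y\le q^2/\log(1+q)\le q(1+q)$, so $\log(1+y)\le2\log(1+q)$. Now
$$b(1/\Delta)=\Delta^{-1}\sum_j\iota_j(1\wedge2^{-j}y).$$
The sum is $\lesssim\log(1+y)$ if $K=1$. It is $\lesssim\log(1+y)(\log K+\log(1+y))$ if $K\ge2$. Hence $Nb(1/\Delta)\lesssim G_K$, which gives the first inequality in (5). The second follows from $\iota_0=1$ if $K=1$, and from $\iota_0\le1+\log(1+\rho/\sqrt T)$ if $K\ge2$.

By (5), the stage is not skipped and $h\ge T\wedge(1/\Delta)$. A renewal at level $j$ requires $hs_j<T$. In that case $h\le b(h)\le\rho$, so
$$1/\Delta\le h\le\rho\le s_j.\tag{6}$$
We now bound all charges, including any that end the stage. The implied constants below do not depend on $\gamma$.

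*First leases.* Lease $(j,0)$ has charge $\lesssim\iota_j(1+h\wedge(T/s_j))$. For $j\ge1$, Lemma 2(3) and $\nu_t\ge0$ show that arm $i$ opens it only if $\sum_t\hat\ell_t(i)\ge s_j$. By Markov's inequality, this has probability at most $1\wedge(T/s_j)$. The same bound holds for $j=0$, because $\rho\le T$. Since $h\ge1$, the first leases of one arm have expected total charge $\lesssim b(h)$.

*Renewals.* For $k\ge1$, an opened lease $(j,k)$ has $\tau=2^khs_j\le2T$. Its charge is
$$\lesssim\iota_j\,\frac{\tau}{s_j}\,\min\big\{2^{k/2},\ (T/\tau)^{1/2}\big\}.\tag{7}$$

If $i\notin\mathcal I$, opening this lease requires $\sigma>2^{k-1}hs_j$. By (6) and Lemma 4, this has probability at most $1600\cdot4^{-k}$. The first bound in (7) makes the expected renewal charges at level $j$ at most a constant times $\iota_jh\sum_k2^{3k/2}4^{-k}$. Summing over levels with $hs_j<T$ gives $\lesssim b(h)$.

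If $i\in\mathcal I$ and $N_0\ge2$, use the second bound in (7). On every path, the renewal charges at level $j$ total $\lesssim\iota_jT/s_j$. Their sum over $j$ is $\lesssim\iota_0T/\rho$.

If $N_0=1$ and $\mathcal I=\{i\}$, every other arm is worse than $i$ by $\Delta$ in conditional mean. Lemma 3 then gives $\Delta\,\mathbb E\sum_{t\le n}(1-p_t(i))\le\rho$. Outside an event of probability $1/8$, the clock of $i$ never exceeds $8\rho/\Delta$. By (6), the arm then renews at most three times per level. These renewals cost at most a constant times the charges of its first leases.

Altogether, outside an event of probability $1/8$, the bill is bounded by a nonnegative variable with expectation
$$\lesssim Nb(h)+(N_0-1)\iota_0T/\rho\le2\gamma\rho.$$
Choose $\gamma$ so that this expectation is at most $\rho/800$, then choose $C$, and apply Markov's inequality. ∎

*Proof of Theorem 4.* Let $\Sigma$ be the sum of the scales of the stages that are started. By (1) we may assume $\rho_*\ge2$. Beyond $\rho_*$, each stage has a successor with conditional probability at most $1/4$, while the scale only doubles. Thus $\mathbb E\Sigma\lesssim\rho_*$.

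A stage with $\rho>T$ has regret at most $\rho$. Together with Lemma 3, this gives $\bar R_T\le\mathbb E\Sigma$ and proves part 1. If $N_0=1$, Lemma 1 shows that $\mathbb ER_T-\bar R_T\lesssim G_1$, which proves part 2 in that case.

Now let $K\ge N_0\ge2$. By Lemma 1 and (1), it suffices to bound the expected regret against the best arm in $\mathcal I$. Fix a stage with $\rho\le T$, and put $Z(i)=(M_n(i)-S_n(i))_+$.

We use Freedman's inequality [9]: a martingale started at zero, with increments bounded by $a$ and total conditional variance at most $v$, ever reaches $x>0$ with probability at most $\exp(-x^2/(2v+2ax))$. Apply it to $M(i)$, stopped when the arm leaves level $j$ or the stage ends. By Lemma 2, this martingale reaches $ys_j$ with probability at most $e^{-4y\iota_j}$ for $y\ge1$. Therefore
$$\mathbb EZ(i)^2\le\sum_{j\ge0}s_j^2\int_1^\infty2(y-1)e^{-4y\iota_j}\,dy\le\frac{\rho^2}8\sum_{j\ge0}4^je^{-4(\iota_0+j)}\le\rho^2e^{-4\iota_0}.$$
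By the definition of $\iota_0$ and the assumption $K\ge N_0$,
$$\mathbb E\max_{i\in\mathcal I}Z(i)\le\sqrt{N_0}\,\rho\, e^{-2\iota_0}\le\rho+\frac{\sqrt{N_0}\,\rho}{(1+\rho/\sqrt T)^2}.$$
The last term sums to $\lesssim\sqrt{N_0T}$ over all dyadic $\rho$. Summing Lemma 3 over stages bounds the expected regret against the best arm in $\mathcal I$ by $3\,\mathbb E\Sigma+O(\sqrt{N_0T})\lesssim\rho_*$. ∎

## 9 The price of adaptivity

*Proof of Theorem 2.* Part 1 follows from Theorems 1 and 4.

*Upper bounds in parts 2 and 3.* For $N_0\ge2$, we have $\mathfrak R(N_0,\Delta)\ge\mathfrak R(2,\Delta)\gtrsim T\wedge G_2$. By Theorems 1 and 4, $\mathrm{Ratchet}(N)$ is therefore within a factor $\lesssim1+G_N/G_2$ of the minimax value. Write $\lambda=\log N$. Since $q_N\le q_2$,
$$\frac{G_N}{G_2}\le1+\frac{\lambda}{\log(2+q_2)}.$$
If $T\ge N^{1.1}/\Delta^2$, then $q_2\ge N^{0.05}$, and part 2 follows.

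If $q_2\ge\lambda^{1/4}$, the same display gives $G_N/G_2\lesssim\lambda/\log\lambda$. If $q_2<\lambda^{1/4}$, then (1) gives $G_N\lesssim(N/\Delta)q_2\sqrt\lambda$, while $G_2\gtrsim(N/\Delta)q_2/(1+q_2)$. The ratio is then $\lesssim\lambda^{3/4}\lesssim\lambda/\log\lambda$.

*Lower bound in part 3.* The price is at least $1$, so we may assume that $N$ is large. Take $\Delta=1/32$ and $T=\lceil N\lambda^7\rceil$. We may also assume that the algorithm is within a factor $\lambda$ of the minimax value at $N_0=N$. Its expected regret under every mechanism is then at most some
$$B\asymp\lambda\sqrt{NT\lambda}\asymp N\lambda^5.$$
Apply Theorem 3(2) with $n=K=N$ and $g=\Delta$, so that $z\asymp\lambda^2$. It gives $\mathbb E_{P_0}R_T\gtrsim N\lambda\log\lambda$. But $P_0\in\mathcal P(2,\Delta)$, and Theorem 1 gives $\mathfrak R(2,\Delta)\lesssim N\log^2\lambda$. The ratio is $\gtrsim\lambda/\log\lambda$.

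*Part 4.* Apply Theorem 3(2) with $n=N$, $K=2$, $g=\Delta$ and $B=T^{2/3}$, which is valid for large $T$. The matching upper bound is Theorem 4(2), since $G_N\lesssim(N/\Delta)\log^2T$ for $T\ge N$. ∎

## 10 Related work

### 10.1 Constraints on the distributions

Rakhlin, Sridharan and Tewari [17] studied minimax regret against adversaries with known constraints. The spectrum, the gaps and the notion of adaptivity used here come from [5]. Negrea et al. [16] improved the full-information upper bound, with an algorithm that adapts to the constraint sooner. In all of these works the player observes every loss.

### 10.2 Stochastic and adversarial bandits

Bubeck and Slivkins [6] and Seldin and Slivkins [18] began the study of algorithms that are nearly optimal at both ends of the spectrum. Zimmert and Seldin [19] obtained the optimal pseudo-regret at both ends with Tsallis-INF, and Masoudian and Seldin [15] refined its logarithmic term. These results cover the endpoints $N_0\in\{1,N\}$ of our pseudo-regret bound.

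Their self-bounding condition requires every policy's regret to dominate a gap-weighted count of its pulls, up to an additive constant. When $N_0\ge2$, a policy can have regret of order $-T$, so that constant must be of order $T$. Ito et al. [11] prove bounds with both a $\sqrt T$ term and a logarithmic term in zero-sum games, for the case where both players run Tsallis-INF.

For expected regret against adaptive adversaries, upper bounds go back to Auer et al. [3], and the order $\sqrt{NT\log N}$ appears in [2]. Gerchinovitz and Lattimore [10] proved tight lower bounds in the confidence level using oblivious adversaries. Such adversaries cannot force the factor $\sqrt{\log N}$ in expectation, by the upper bounds of [2].

### 10.3 Origins of the techniques

The window argument in Appendix A follows Auer and Chiang [4], whose $\log^2T$ lower bound was extended to linear bandits by Lee et al. [14]. We combine it with the second-moment method for sparse mixtures, familiar from signal detection [8]. The new ingredient is the withdrawal of each improvement after a fixed number of pulls.

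Our locking step is related to the increasing learning rates that Agarwal et al. [1] and Lee et al. [13] use with the log-barrier. Those methods also produce a negative regret term when the probability of an arm becomes small, and [13] uses it to cancel estimation error. Here the negative term also controls how long a dominated arm stays at a level (Lemma 4).

## Appendix A Proofs of lower bounds

We prove Theorem 3 with $C_1=2^{52}$. Write $n'=n-1$ and $\mathbb E_0=\mathbb E_{P_0}$. Under $P_0$, arm $1$ has the smallest loss on every round. So the two notions of regret coincide, and both are at least $g$ times the expected number of pulls of arms $2,\dots,n$.

### A.1 Proof of Theorem 3(1)

Some arm $i\in\{2,\dots,n\}$ is pulled at most $B/(gn')$ times in expectation under $P_0$. Let $P_i\in\mathcal Q(n,1,g)$ be obtained by lowering its threshold to $1/2-g$ on all rounds. By the chain rule [12, Lemma 15.1], the Kullback–Leibler divergence from $P_0$ to $P_i$, restricted to the player's observations, is at most $17g^2\cdot B/(gn')$.

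Let $F$ be the event that $i$ is pulled more than $T/2$ times. Then $B\ge(gT/2)P_0(F)$ and $B\ge(gT/2)P_i(F^c)$. The Bretagnolle–Huber inequality [12, Theorem 14.2] states that $P_0(F)+P_i(F^c)\ge\frac12e^{-\mathrm{KL}}$. Hence $17gB/n'\ge\log(z/8)$, which gives the claim. ∎

### A.2 Proof of Theorem 3(2)

Fix an integer $t$ with $2t\le T$ and $u:=gt/B\ge2^{26}$. Call rounds $t+1,\dots,2t$ the *window*. Let $a$ be the expected number of pulls in the window under $P_0$, averaged over arms $2,\dots,n$. Then $gn'a\le B$. We will show that
$$g^2a\gtrsim\log(Ku).\tag{8}$$
Put $m=\lfloor16a\rfloor+1$ and $H=\exp(432g^2m)$. An arm in $\{2,\dots,n\}$ is *neglected* if it is pulled fewer than $m$ times in the window.

**The alternatives.** For $J\subseteq\{2,\dots,n\}$, define a mechanism $P_J$ as follows.

- On rounds $1,\dots,t$, it agrees with $P_0$.
- In the window, each $i\in J$ has threshold $1/2-8g$ until it has been pulled $m$ times there, and threshold $1/2+g$ afterwards. The other arms behave as under $P_0$.
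- After round $2t$, the arms in $J\cup\{1\}$ have loss $0$ and the others have loss $1$.

If $|J|<K$, then $P_J\in\mathcal Q(n,K,g)$. Let $F_J$ be the event that some arm of $J$ is neglected.

**A neglected improvement is costly.** We have
$$R_T\ge\sum_{s\le T}\big(\ell_s(A_s)-\ell_s(1)\big)+\max_{i\in J\cup\{1\}}\big(L(1)-L(i)\big).$$
Under $P_J$, the first sum has expectation at least $-8gm|J|$, since at most $m|J|$ pulls meet a lowered threshold. The maximum is nonnegative. On $F_J$ it is at least
$$V=\#\{t<s\le2t:\ \tfrac12-8g<U_s\le\tfrac12\}-\#\{s\le t:\ \tfrac12<U_s\le\tfrac12+g\}.$$
The variable $V$ has mean $7gt$ and variance at most $9gt$. Chebyshev's inequality gives $P_J(V<3gt)\le9/(16gt)$. Thus, when $|J|<K$,
$$B\ge3gt\,P_J(F_J)-2-8gm|J|.$$
In particular,
$$P_J(F_J)\le87/u\qquad\text{whenever }|J|<K\text{ and }gm|J|\le32B.\tag{9}$$

**Likelihood ratios.** Restrict all laws to the actions and observed losses of rounds $1,\dots,2t$. Then $dP_J/dP_0=\prod_{i\in J}Z_i$. Here $Z_i$ is the likelihood ratio of $\mathrm{Ber}(1/2-8g)$ to $\mathrm{Ber}(1/2+g)$ on the first $m$ observations of arm $i$ in the window, or on all of them if there are fewer.

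For a single observation under $P_0$, the ratio has mean one. Its square and its reciprocal both have mean at most $1+(9g)^2/(3/16)=1+432g^2$. Only one arm is observed per round. Dividing by this factor at each relevant pull therefore produces a supermartingale, and
$$\mathbb E_0Z_i^{-1}\le H,\qquad \mathbb E_0\prod_iZ_i^{e_i}\le H^{\#\{i:\,e_i=2\}}\quad\text{for all }e_i\in\{0,1,2\}.\tag{10}$$

Call an arm *good* if it is neglected and $Z_i\ge1/(16H)$. By two applications of Markov's inequality, the expected fraction of arms in $\{2,\dots,n\}$ that are not good is at most $a/m+1/16\le1/8$ under $P_0$.

**One improved arm.** Averaging over singletons gives
$$\frac1{n'}\sum_{i=2}^nP_{\{i\}}(F_{\{i\}})=\frac1{n'}\sum_{i=2}^n\mathbb E_0\big[Z_i\mathbf 1\{i\text{ is neglected}\}\big]\ge\frac7{128H}.$$
Since $gm\le16B+g\le32B$, inequality (9) applies to singletons. Hence
$$H\ge u/1600\ge2^{15}.\tag{11}$$
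If $m=1$, then $H<2$, contradicting (11). So $m\ge2$, which implies $m\le32a$. The condition $gm|J|\le32B$ in (9) now holds for every $J$.

**Many improved arms.** We claim that $K<2^{15}H^3$. Suppose not, so that $n'\ge2^{15}H^3-1$. Choose $J$ at random, including each arm independently with probability $\pi=32H/n'$. The mixture of the laws $P_J$ has likelihood ratio
$$\Lambda=\prod_{i=2}^n(1-\pi+\pi Z_i).$$
We have $\mathbb E_0\Lambda=1$. Expanding the square and using (10),
$$\mathbb E_0\Lambda^2\le(1+\pi^2H)^{n'}\le\exp(1024H^3/n')\le1+\tfrac1{16}.$$
So $\Lambda\ge1/2$ with $P_0$-probability at least $3/4$. Also, at least half of the $n'$ arms are good with $P_0$-probability at least $3/4$. Both events hold with probability at least $1/2$.

Averaging over $J$ gives the identity
$$\mathbb E_J\big[P_J(F_J)\big]=\mathbb E_0\Big[\Lambda\Big(1-\prod_{i\text{ neglected}}\frac{1-\pi}{1-\pi+\pi Z_i}\Big)\Big].$$
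Each factor in the product is at most $1$, and the factor of a good arm is at most $(1+2/n')^{-1}$. When half of the arms are good, the product is at most $(1+2/n')^{-n'/2}\le1/2$. Hence $\mathbb E_J[P_J(F_J)]\ge1/8$.

By Markov's inequality, $|J|\ge K$ has probability at most $32H/K\le2^{-10}$. So some $J$ with $|J|<K$ has $P_J(F_J)\ge1/9$. This contradicts (9) and proves the claim.

**Conclusion.** The claim and (11) give $K\le H^4$ and $u\le H^2$. Thus $\log(Ku)\le6\cdot432g^2m$. Since $m\le32a$, this proves (8).

Finally, let $t$ range over the powers of two with $\sqrt z\le gt/B\le z/2$. Each satisfies $2t\le T$ and $u\ge2^{26}$. There are $\gtrsim\log z$ such values, and their windows are disjoint. By (8), each window contributes
$$gn'a\gtrsim\frac ng\log(Kz)$$
to the regret under $P_0$. Summing over the windows proves the theorem. ∎
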